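# Minimax estimation of an isotropic variogram by a valid least-squares fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

An isotropic intrinsic process on $\mathbb R^d$ is observed at $n$ independent random sites in a region of linear size $\lambda$, with $\lambda$ large and $\lambda^d\le n^2$. Its semivariogram is assumed valid in $\mathbb R^p$ for some $p\ge\max(d,2)$; the choice $p=d$ is available whenever $d\ge2$. We fit the variogram cloud by least squares over all such semivariograms, which gives a valid estimator with no bandwidth. Under a fourth-moment condition, its weighted integrated squared error over a bounded range of lags is at most of the order of the error of a complete record of the process plus $n^{-1}+(\lambda^d/n^2)^{p/(p+1)}$. No further smoothness is assumed. The exponent improves automatically when the nugget effect is known and the spectrum decays. For Gaussian processes we bound the error of the complete record without mixing conditions, and we prove matching minimax lower bounds over spectral moment classes (for the improved exponents, when the nugget effect is positive). Estimators that are quadratic in the data cannot exceed the exponent $(p-1)/p$ in the worst case. These include kernel estimators whose bandwidth depends only on the sites.

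*MSC:* primary 62G05; secondary 62M30, 62C20

*Keywords:* Adaptive estimation; Conditionally negative definite; Isotropy; Long-range dependence; Minimax rate; Variogram

## 1. Introduction

Consider a real random process $Z$ on $\mathbb R^d$, observed at sites $s_1,\dots,s_n$. It is intrinsic and isotropic, with semivariogram $\gamma$, when its increments are centred and

$$\operatorname{Var}[Z(x)-Z(y)]=2\gamma(\|x-y\|).$$

Information on $\gamma$ is carried by the variogram cloud,

$$r_{ij}=\|s_i-s_j\|,\qquad Y_{ij}=\tfrac12(Z(s_i)-Z(s_j))^2,\qquad i\ne j .$$

An estimator is of use for kriging only if it is valid, that is, conditionally negative definite.

Kernel smoothing of products of observations was introduced for covariance functions by Hall et al. (1994) and Hall and Patil (1994). García-Soidán, Febrero-Bande and González-Manteiga (2004), cited below as GFG, developed it for isotropic semivariograms, with random sites in a region of size $\lambda$. They assume three derivatives of $\gamma$, short-range dependence of the squared increments, and a bandwidth $h$ with $\lambda^d\asymp nh$. Their Theorems 3.1 and 3.2 give a mean squared error of order

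$$h^4+\lambda^{-d}, \tag{1}$$

which is at best $n^{-4/5}$. Their Theorems 3.7 and 3.10 carry this order over to a boundary-corrected estimator and, under a further condition on the fitting matrices, to its fit by Bessel functions. Local linear smoothing and asymptotic normality were treated in García-Soidán et al. (2003) and García-Soidán (2007).

A second line of work builds validity into the estimator. Shapiro and Botha (1991) fit nonnegative mixtures of Bessel functions. Their method was evaluated by Cherry et al. (1996), and related fits appear in Genton and Gorsich (2002), Huang et al. (2011) and Choi et al. (2013). For covariances valid in all dimensions, Wang and Ghosh (2023) prove consistency of a sieve likelihood estimator, and Siriwardana et al. (2026) prove existence and finite support of a nonparametric one. Marceca et al. (2026) find minimax rates for a different problem, the spectral coefficients of a process recorded continuously on part of a sphere. We are not aware of a convergence rate for the fit over the whole cone of valid semivariograms.

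We show that this fit, applied directly to the cloud, needs no smoothing step. Put $N=n^2\lambda^{-d}$, the order of the number of pairs at bounded distance. For semivariograms valid in $\mathbb R^p$, $p\ge\max(d,2)$, and a weighted integrated loss on a bounded range of lags, we obtain the following.

1. Under a fourth-moment condition, sampling adds only a term of order $n^{-1}+N^{-p/(p+1)}$ to the error of a complete record (Theorem 3.1). Under short-range dependence the order (1) follows in every regime allowed by GFG, with no differentiability assumption. For $p\ge3$ a suitable $\lambda$ gives a rate faster than $n^{-4/5}$ (Corollary 3.2).
2. For Gaussian processes no dependence condition is needed, and $\gamma$ may be unbounded (Theorem 3.4).
3. The resulting rates are minimax over Gaussian classes defined by spectral moments (Theorem 3.6), while estimators quadratic in the data have a smaller exponent of $N$ (Theorem 3.7).

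Several ideas come from elsewhere. The estimator is that of Shapiro and Botha with the nodes left free. That validity implies some smoothness goes back to Schoenberg (1938). The regularizing effect of a sign constraint is known in sparse regression (Meinshausen, 2013; Slawski and Hein, 2013), and Berg and Song (2023) use a moment cone to estimate autocovariances of reversible Markov chains. The failure of linear methods on $\ell_1$-type bodies is due to Donoho et al. (1990). Lemma 5.4 adapts the band-limiting argument of Skorokhod and Yadrenko (1973).

Section 2 lists the hypotheses and Section 3 states the results. Section 4 applies them to standard models, and Section 5 contains the proofs.

## 2. Notation and technical details

Fix an integer $p\ge\max(d,2)$ and put $\beta=(p-1)/2$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^p$, and set

$$g_p(u)=E\cos(u\Theta_1)=\Gamma(p/2)(2/u)^{(p-2)/2}J_{(p-2)/2}(u),\qquad g_p(\infty)=0 .$$

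Since $g_p<1$ on $(0,\infty]$ and $1-g_p(u)\sim u^2/(2p)$ at zero,

$$c(u\wedge1)^2\le 1-g_p(u)\le C(u\wedge1)^2. \tag{2}$$

Hankel's expansion (Watson, 1944, Chapter VII) gives, for $u\ge1$ and all $m\ge0$,

$$g_p(u)=\operatorname{Re}\{e^{\mathrm iu}A(u)\},\qquad |A^{(m)}(u)|\le C_mu^{-\beta-m},\qquad g_p(u)=c_pu^{-\beta}\{\cos(u-\tfrac{\pi\beta}2)+O(u^{-1})\}. \tag{3}$$

In particular, every derivative of $g_p$ is $O((1+u)^{-\beta})$.

Let $\mathcal C_p$ be the convex cone of functions

$$\gamma_0(s)=as^2+\int_{(0,\infty]}(1-g_p(ts))\,F(dt),\qquad s>0, \tag{4}$$

where $a\ge0$, $F$ is a nonnegative measure, and $M(\gamma_0):=a+\int(t\wedge1)^2F(dt)<\infty$. These are exactly the sums of a nugget effect, the atom of $F$ at $\infty$, and a continuous isotropic semivariogram on $\mathbb R^p$ (see Yaglom, 1987). By (2),

$$c(s\wedge1)^2M(\gamma_0)\le\gamma_0(s)\le CM(\gamma_0),\qquad 0<s\le2. \tag{5}$$

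The unit of length is chosen so that the lags of interest are those in $(0,1]$. We use the following hypotheses.

**(H1)** $s_i=\lambda U_i$, where the $U_i$ are independent with a bounded density $f_0$ vanishing outside the unit ball. Moreover $N=n^2\lambda^{-d}\ge1$ and $\lambda\ge\lambda_0$.

The density need not be known. The function $f_1(y)=\int f_0(x)f_0(x+y)\,dx$ is continuous and has its maximum at $0$. We take $\lambda_0\ge16$ so large that $f_1(u/\lambda)\ge f_1(0)/2$ for $\|u\|\le2$ and $\lambda\ge\lambda_0$.

**(H2)** $Z(s_i)=X(s_i)+\varepsilon_i$. Here $X$ is a jointly measurable isotropic intrinsic process with continuous semivariogram $\gamma_X$, and the $\varepsilon_i$ are i.i.d. and centred. The process, the errors and the sites are independent. For $s>0$,
$$\gamma(s)=\gamma_X(s)+\operatorname{Var}\varepsilon_1=\tau+\gamma_0(s),$$
where $\gamma_0\in\mathcal C_p$ and $\tau\ge0$ is known.

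Thus $\tau$ is a known lower bound for the nugget effect. When $d\ge2$, the values $p=d$ and $\tau=0$ impose no restriction on $\gamma$.

**(H3)** For some $\sigma>0$ and $\kappa\ge0$, we have $E[Y_{12}^2\mid s_1,s_2]\le\sigma^2$ whenever $r_{12}\le2$, and $F([t,\infty])\le\sigma t^{-\kappa}$ for $t\ge1$.

The moment condition and (5) give $M(\gamma_0)\le C\sigma$. Hence the tail condition with $\kappa=0$ always holds after enlarging $\sigma$ by a constant factor. By (2), it holds with $\kappa\le2$ for some $\sigma$ if $\gamma_0(s)=O(s^\kappa)$ at zero. We write

$$\nu=p+2\kappa .$$

The last hypothesis is used only for comparison with GFG. It is a version, uniform in the lags, of their conditions (S8) and (S9). Put

$$G_{u,u'}(x,y)=\operatorname{Cov}[(X(x+u)-X(x))^2,(X(y+u')-X(y))^2].$$

**(H4)** $G_{u,u'}(x,y)$ depends on $(x,y)$ only through $y-x$, and its absolute value is bounded by one integrable function of $y-x$ for all $\|u\|,\|u'\|\le2$.

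Let $A_d$ be the measure of the unit sphere of $\mathbb R^d$. The density of $r_{12}$ is $\lambda^{-d}q$, where

$$q(s)=s^{d-1}\int_{\|\theta\|=1}f_1(s\theta/\lambda)\,d\theta,\qquad \frac12\le\frac{q(s)}{A_df_1(0)s^{d-1}}\le1\quad(0<s\le2). \tag{6}$$

Fix a smooth function $w:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a function $f$ of the lag, and an estimator $\tilde\gamma$, define

$$\|f\|^2=\int_0^2w^2f^2q\,ds,\qquad \operatorname{MISE}[\tilde\gamma]=E\|\tilde\gamma-\gamma\|^2 .$$

Up to a constant, this loss dominates the squared $L^2$ distance on the unit ball of $\mathbb R^d$.

The *complete-record semivariogram* $\gamma^\circ(s)=E[Y_{12}\mid X,r_{12}=s]$ is the value that infinitely many sites would deliver. Its error is

$$V=E\|\gamma^\circ-\gamma\|^2 .$$

The letters $c$ and $C$ denote positive constants depending only on $d,p,\kappa,f_0,w$, and also on $\alpha$ and $\tau$ where the classes of Section 3.2 are involved.

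## 3. Main results

Let $\mathcal E$ be the event that more pairs have $r_{ij}\in[1/4,1]$ than $r_{ij}<1/4$. It serves only to exclude degenerate designs. Define $\hat\gamma(0)=0$ and $\hat\gamma=\tau+\hat\gamma_0$ on $(0,\infty)$, where $\hat\gamma_0=0$ off $\mathcal E$ and, on $\mathcal E$,

$$\hat\gamma_0\in\operatorname*{arg\,min}_{\gamma_1\in\mathcal C_p}\ \sum_{i\ne j}w^2(r_{ij})\,\{Y_{ij}-\tau-\gamma_1(r_{ij})\}^2 . \tag{7}$$

A minimizer exists. Indeed, the vectors $\big((1-g_p(tr_{ij}))/(t\wedge1)^2\big)_{i\neq j}$, extended by continuity to $t\in[0,\infty]$, form a compact set with strictly positive coordinates. They therefore generate a closed convex cone, which is the set of possible fitted values. By Carathéodory's theorem, finitely many frequencies suffice. Our results hold for any measurable choice of minimizer. The estimator is valid, and it does not use $\sigma$, $\kappa$, $\lambda$ or $f_0$.

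**Theorem 3.1.** *Under (H1)–(H3),*

$$\operatorname{MISE}[\hat\gamma]^{1/2}\le V^{1/2}+C\sigma\left\{\frac1n+N^{-\nu/(\nu+1)}\right\}^{1/2}.$$

*Moreover, for each $b\in(0,1)$,*

$$E\sup_{b\le s\le1}|\hat\gamma(s)-\gamma(s)|^2\le C_b\,\sigma^{2/\nu}\operatorname{MISE}[\hat\gamma]^{1-1/\nu}.$$

The proof is in Section 5.1. To compare with GFG, put

$$V_\infty(s)=\frac{\int f_0^4}{4(A_df_1(0))^2}\iiint G_{s\theta,s\theta'}(0,z)\,dz\,d\theta\,d\theta',\qquad \bar V=A_df_1(0)\int_0^2w^2V_\infty\,s^{d-1}ds .$$

The function $V_\infty$ is the coefficient of $\lambda^{-d}$ in their Theorem 3.2, written in Cartesian coordinates.

**Corollary 3.2.** *Let a fixed process satisfy (H1)–(H4), and let $\lambda\to\infty$. Then $\lambda^dV\to\bar V$, and the following hold.*

*(i) If $\lambda^d\asymp nh$ with $h\to0$, then $\operatorname{MISE}[\hat\gamma]=O(\lambda^{-d}+h^4)$. If in addition $\nu>2$, then*
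$$\operatorname{MISE}[\hat\gamma]\le\bar V\lambda^{-d}+o(\lambda^{-d}+h^4).$$

*(ii) If $\lambda^d\asymp n^{2\nu/(2\nu+1)}$, then $\operatorname{MISE}[\hat\gamma]=O(n^{-2\nu/(2\nu+1)})$.*

**Remark 3.3.** Part (i) recovers (1) in integrated form for a valid estimator. It needs neither the differentiability condition (S2) nor the matrix condition (S11) of GFG, and no boundary kernel. We have $\nu>2$ whenever $d\ge3$ or $\kappa>0$. In that case the bias term of order $h^4$ disappears, the variance constant does not increase, and (ii) improves on $n^{-4/5}$.

The comparison has three limits. We give no pointwise expansion, and the uniform bound is not claimed to be optimal. For $d=1$ we need validity in the plane. Finally, if extra smoothness is assumed and $h$ is not tied to $\lambda^d/n$, a kernel estimator may be faster when $\nu$ is small.

### 3.1. Estimation under long-range dependence

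For Gaussian processes, isotropy controls $V$ without (H4). Put

$$Q(x)=\int_0^1(1+xr)^{1-p}r^{d-1}\,dr .$$

This function is bounded and decreasing, and for $x\ge2$,

$$Q(x)\asymp\begin{cases}x^{-(d-1)},&p=d,\\ x^{-d}\log x,&p=d+1,\\ x^{-d},&p\ge d+2.\end{cases} \tag{8}$$

**Theorem 3.4.** *Assume (H1) and (H2), with $X$ Gaussian. Then*

$$V^{1/2}\le C\left\{a+\int_{(0,\infty)}(t\wedge1)^2\,Q(\lambda t)^{1/2}\,F(dt)\right\}.$$

Since $V$ does not depend on the fit, the theorem may be applied with any $p$ for which $\gamma$ is valid. See Section 5.3 for the proof.

**Remark 3.5.** We have $a=\lim_{s\to\infty}\gamma(s)/s^2$. If $a=0$, dominated convergence gives $V\to0$. So for $d\ge2$, $\hat\gamma$ is consistent for *every* Gaussian process in (H2) with $\gamma(s)=o(s^2)$, as soon as $\lambda\to\infty$ and $N\to\infty$. The convergence is uniform on compact subsets of $(0,1]$.

The growth restriction cannot be removed. The term $as^2$ comes from a drift $\sqrt{2a}\,\xi\cdot x$ with $\xi$ standard normal, and the laws of this drift for different $a>0$ are equivalent.

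### 3.2. Optimal rates

For $0\le\alpha<2$ and $\kappa\ge0$, let $\mathcal G(\alpha,\kappa)$ be the class of Gaussian processes satisfying (H2) with $a=0$ and

$$\mathcal J(F):=\int_{(0,1]}t^\alpha F(dt)+\int_{(1,\infty]}t^\kappa F(dt)\le1,\qquad\text{where }\infty^0=1 .$$

Thus $\mathcal G(0,0)$ contains every Gaussian process in (H2) with a sill of at most $\tau+1$, and $\alpha>0$ admits unbounded semivariograms. Let $\mathcal S(\kappa)$ be the subclass of $\mathcal G(0,\kappa)$ in which $X$ is stationary with covariance at most $e^{-s^2/2}$ in absolute value. Its members satisfy (H4), and $\mathcal S(\kappa)\subset\mathcal G(\alpha,\kappa)$ for all $\alpha$.

**Theorem 3.6.** *Assume (H1), and suppose that $\kappa=0$ or $\tau>0$. With the infimum taken over all estimators,*

$$\inf_{\tilde\gamma}\sup_{\mathcal G(\alpha,\kappa)}\operatorname{MISE}[\tilde\gamma]\asymp\lambda^{2\alpha-4}+Q(\lambda)+N^{-\nu/(\nu+1)},$$

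$$\inf_{\tilde\gamma}\sup_{\mathcal S(\kappa)}\operatorname{MISE}[\tilde\gamma]\asymp\lambda^{-d}+N^{-\nu/(\nu+1)} .$$

*The estimator $\hat\gamma$ attains both rates, simultaneously for all such $\alpha$ and $\kappa$.*

When $\kappa>0$ and $\tau=0$ the upper bounds remain true, but we do not claim that they are sharp.

Write $\mathbf Z=(Z(s_1),\dots,Z(s_n))^{\mathrm T}$. Call an estimator *quadratic* if

$$\tilde\gamma(s)=b_0(s)+\mathbf Z^{\mathrm T}B(s)\mathbf Z,$$

where the scalar $b_0(s)$ and the symmetric matrix $B(s)$ may depend on the sites in any way. Local polynomial estimators are quadratic, and so are the estimators (5), (11) and (16) of GFG, provided that bandwidths, nodes and weights depend only on the sites.

**Theorem 3.7.** *Under the hypotheses of Theorem 3.6, every quadratic estimator satisfies*

$$\sup_{\mathcal S(\kappa)}\operatorname{MISE}[\tilde\gamma]\ge cN^{-(\nu-1)/\nu}.$$

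**Remark 3.8.** Take $d=p=2$, $\kappa=0$ and $\lambda^2\asymp n^{4/5}$, the best regime of GFG. The worst-case error over $\mathcal S(0)$ is of order $n^{-4/5}$ for $\hat\gamma$, and at least of order $n^{-3/5}$ for every quadratic estimator. So imposing validity improves the rate by a power of $n$.

## 4. Examples

The table applies Theorems 3.1 and 3.4 to Gaussian processes in the plane, always with the fit (7) for $p=2$. The MISE is at most of the order of the sum of the last two columns. A known nugget effect means that $\tau$ equals it; otherwise $\tau=0$.

| Model | Nugget effect | Bound for $V$ | Sampling term |
|---|---|---|---|
| Any bounded semivariogram | unknown | $\lambda^{-1}$ | $N^{-2/3}$ |
| Spherical or exponential | unknown | $\lambda^{-2}$ | $N^{-2/3}$ |
| Spherical or exponential | known | $\lambda^{-2}$ | $N^{-4/5}$ |
| Wave, $1-(\sin s)/s$ | known | $\lambda^{-2}\log\lambda$ | $N^{-1+\epsilon}$, any $\epsilon>0$ |
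| Power, $s^\alpha$ with $1<\alpha<2$ | known | $\lambda^{2\alpha-4}$ | $N^{-(2+2\alpha)/(3+2\alpha)}$ |

The spherical and exponential models satisfy (H4), and they have $\kappa=1$ when the nugget effect is known. Corollary 3.2(ii) then gives the rate $n^{-8/9}$.

The wave model is $1-g_3$, whose spectrum is bounded, so Theorem 3.4 applies with $p=3$. It appears in the simulations of GFG, although its covariance is not square integrable on the plane. The power model has $F(dt)\propto t^{-1-\alpha}dt$ for every $p$, and we used Theorem 3.4 with $p=4$.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Choose a smooth $\chi\ge0$ supported in $[1,4]$ with $\sum_{l\in\mathbb Z}\chi^2(2^ls)=1$ for $s>0$. Only $l\ge0$ contributes when $s\le2$. For a function $f$ of the lag, put

$$h_l(s)=\chi(s)\,(wf)(2^{-l}s),\qquad l\ge0 .$$

Then

$$(w^2f)(r)=\sum_{l\ge0}w(r)\chi(2^lr)h_l(2^lr),\qquad (wf)^2(r)=\sum_{l\ge0}h_l^2(2^lr). \tag{9}$$

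For a continuous $h$ supported in $[1,4]$, let $c_k(h)$, $k\in\mathbb Z$, be its Fourier coefficients on $[0,2\pi]$. Write $\langle x\rangle=1+|x|$, and for $S>0$ define

$$\|h\|_2^2=\sum_k|c_k(h)|^2,\qquad |h|_S=S^{1/2}\|h\|_2+S^{-\beta}\sum_k\langle k\rangle^\beta|c_k(h)| .$$

By (6), (9) and Parseval's identity,

$$2^{-ld/2}\|h_l\|_2\le C\|f\| . \tag{10}$$

#### 5.1.1. Order of the high frequencies

In this subsection $\gamma_1\in\mathcal C_p$ is arbitrary, with measure $F_1$. We put $f=\gamma_1-\gamma_0$ and $\bar M=\sigma+M(\gamma_1)$. The first lemma shows that a valid semivariogram close to $\gamma_0$ has little mass at high frequencies.

**Lemma 5.1.** *For $T\ge1$, $F_1([T,\infty])\le C(\sigma T^{-\kappa}+T^{d/2}\|f\|)$.*

*Proof.* Fix an integer $m\ge2$ with $2m>\kappa$. Write $(1-\cos x)^m=\sum_{j=1}^mb_j(1-\cos jx)$, and note that $\sum_j j^2b_j=0$. Put

$$\Psi(u)=\sum_jb_j(1-g_p(ju))=E(1-\cos u\Theta_1)^m .$$

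Jensen's inequality and (2) give $\Psi(u)\ge c(u\wedge1)^{2m}$, and clearly $\Psi(u)\le C(u\wedge1)^{2m}$. Both bounds extend to $u=\infty$. By (4),

$$\sum_jb_j\gamma_1(js)=\int\Psi(ts)\,F_1(dt),$$

and likewise for $\gamma_0$. Hence, for $1/(2mT)\le s\le1/(mT)$,

$$F_1([T,\infty])\le C\int(t/T\wedge1)^{2m}F(dt)+C\sum_{j=1}^m|f(js)| .$$

The integral is at most $C\sigma T^{-\kappa}$, by $M(\gamma_0)\le C\sigma$, (H3) and summation over dyadic intervals. Now average over $s$. By the Cauchy–Schwarz inequality and (6), the average of the last sum is at most

$$CT\int_{1/(2mT)}^{1/T}|f|\,ds\le CT^{d/2}\|f\| .\qquad\square$$

**Lemma 5.2.** *Let $T\ge2$ and $T_l=2^{-l/\nu}T$. For all $l\ge0$, we have $\sum_k|c_k(h_l)|\le C\bar M$ and*

$$2^{-ld/2}|h_l|_{T_l}\le C\,2^{-l/(2\nu)}\left\{T^{1/2}\|f\|+\bar M\,T^{-(\nu-1)/2}\right\}.$$

*Proof.* The derivatives of $\chi_l(s)=\chi(s)w(2^{-l}s)$ are bounded uniformly in $l$. Put $H_v(s)=\chi_l(s)(1-g_p(vs))$.

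If $v\le1$, all derivatives of $H_v$ are $O(v^2)$. If $1<v<\infty$, then by (3), $H_v=\chi_l-\operatorname{Re}\{e^{\mathrm ivs}\chi_l(s)A(vs)\}$, and all derivatives of $\chi_l(s)A(vs)$ are $O(v^{-\beta})$. Integration by parts gives, for every $m$,

$$|c_k(H_v)|\le C_m(v\wedge1)^2\left\{\langle k\rangle^{-m}+\langle v\rangle^{-\beta}\langle|k|-v\rangle^{-m}\right\},$$

where the second term is absent for $v=\infty$.

Always $\langle k\rangle\le\langle v\rangle\langle|k|-v\rangle$. Also $\langle|k|-v\rangle\ge\langle k\rangle/2$ when $\langle k\rangle>2v$. Taking $m$ large, we obtain

$$\sum_k\langle k\rangle^\beta|c_k(H_v)|\le C(v\wedge1)^2,\qquad \sum_{\langle k\rangle>S}\langle k\rangle^\beta|c_k(H_v)|\le C(v\wedge1)^2S^{-\kappa}\quad\text{if } v\le S/2. \tag{11}$$

The function $\chi_l(s)s^2$ obeys both bounds with $1$ in place of $(v\wedge1)^2$.

A frequency $t$ in (4) contributes $H_v$ to $h_l$, with $v=2^{-l}t$. Integrating the first bound in (11) against $F+F_1$ proves the first claim.

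If $t\le T/2$, then $v\le T_l/2$. Use the second bound in (11) for these $t$ and the first bound for the others. With (H3) and Lemma 5.1 this gives

$$\sum_{\langle k\rangle>T_l}\langle k\rangle^\beta|c_k(h_l)|\le C\{\bar MT_l^{-\kappa}+(F+F_1)([T/2,\infty])\}\le C\{\bar MT_l^{-\kappa}+T^{d/2}\|f\|\}.$$

The terms with $\langle k\rangle\le T_l$ are handled by the Cauchy–Schwarz inequality, so that

$$|h_l|_{T_l}\le C\,T_l^{1/2}\|h_l\|_2+C\,T_l^{-\beta}\{\bar MT_l^{-\kappa}+T^{d/2}\|f\|\}.$$

Multiply by $2^{-ld/2}$ and use (10). The claim follows from $\beta+\kappa=(\nu-1)/2$, from $d/2-\beta\le1/2$, and from $2^{-ld/2}2^{l(\nu-1)/(2\nu)}\le2^{-l/(2\nu)}$. $\square$

#### 5.1.2. Order of the sampling error

Given $X$, the pairs $W_i=(s_i,\varepsilon_i)$ are i.i.d. For a symmetric function $H$ of $(W_1,W_2)$, which may depend on $X$, put

$$P_nH=\frac{\lambda^d}{n(n-1)}\sum_{i\ne j}H(W_i,W_j),\qquad PH=\lambda^dE[H(W_1,W_2)\mid X].$$

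Inside these operators, $r$ and $Y$ stand for $r_{12}$ and $Y_{12}$.

**Lemma 5.3.** *Let $\eta$ be such a function, with $E[\eta^2\mid s_1,s_2]\le1$. Fix $l\ge0$ and $S>0$. There is a random variable $\Xi_l$ with $E\Xi_l^2\le C$ such that, simultaneously for all $h$ supported in $[1,4]$ with $|h|_S<\infty$,*

$$|(P_n-P)(\eta\,h(2^lr))|\le\Xi_l\left\{n^{-1/2}2^{-ld}\|h\|_2+N^{-1/2}2^{-ld/2}|h|_S\right\}.$$

*If $\eta$ depends only on the sites, so does $\Xi_l$.*

*Proof.* We use Hoeffding's decomposition, conditionally on $X$.

*Linear part.* Let $\bar\eta(W_1,y)=E[\eta\mid X,W_1,s_2=y]$. In polar coordinates,

$$\lambda^dE[\eta\,h(2^lr)\mid X,W_1]=2^{-ld}\int_1^4h(s)L_1(s)\,ds,$$

where

$$L_1(s)=s^{d-1}\int_{\|\theta\|=1}f_0\Big(\frac{s_1+2^{-l}s\theta}\lambda\Big)\,\bar\eta(W_1,s_1+2^{-l}s\theta)\,d\theta .$$

Since $f_0$ is bounded, $E\int_1^4L_1^2\le C$. The functions $L_i$ are conditionally i.i.d., so their centred average has mean squared $L^2[1,4]$ norm at most $C/n$. The Cauchy–Schwarz inequality gives the first term of the bound.

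*Degenerate part.* It equals $\sum_kc_k(h)x_k$, where $x_k$ is the degenerate part of $P_nH_k$ and

$$H_k=\eta\,1\{2^lr\le4\}\exp(\mathrm ik2^lr).$$

It is thus at most $|h|_S\|x\|_*$ in absolute value, where $\|\cdot\|_*$ is the sequence norm dual to $S^{1/2}\|c\|_{\ell_2}+S^{-\beta}\sum\langle k\rangle^\beta|c_k|$. It remains to prove that $E\|x\|_*^2\le C2^{-ld}/N$. By monotone convergence we may keep finitely many $k$, provided the bound does not depend on their number.

The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) states that, for a kernel $H$ with values in a separable Banach space,

$$E\Big\|\sum_{i\ne j}H(W_i,W_j)\Big\|^2\le CE\Big\|\sum_{i\ne j}H(W_i,W_j')\Big\|^2,$$

where $(W'_j)$ is an independent copy of $(W_i)$ and $C$ is universal. Apply it, given $X$, to the degenerate kernel. Then symmetrize in each of the two samples in turn. This yields $E\|x\|_*^2\le CE\|\tilde x\|_*^2$, where

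$$\tilde x_k=\frac{\lambda^d}{n(n-1)}\sum_{i\ne j}\zeta_i\zeta_j'H_k(W_i,W_j')$$

and the $\zeta_i,\zeta_j'$ are independent random signs.

Let $D^2$ be the sum of the squared moduli of the coefficients of $\zeta_i\zeta'_j$ in $\tilde x_k$. It does not depend on $k$, and

$$ED^2\le C\lambda^{2d}n^{-2}\Pr(r_{12}\le2^{2-l})\le C2^{-ld}/N .$$

Khintchine's inequality, used twice, gives $E_\zeta|\tilde x_k|^6\le CD^6$. Splitting the coordinates at the levels $D(\langle k\rangle/S)^\beta$, we have

$$\|\tilde x\|_*\le D+S^{-1/2}\Big(\sum_k|\tilde x_k|^2\,1\{|\tilde x_k|>D(\langle k\rangle/S)^\beta\}\Big)^{1/2}.$$

By the sixth-moment bound, the $E_\zeta$-expectation of the sum is at most

$$CD^2\sum_k\min\{1,(S/\langle k\rangle)^{4\beta}\}\le CD^2S,$$

because $4\beta\ge2$. Hence $E_\zeta\|\tilde x\|_*^2\le CD^2$, as required. $\square$

Now take $T=2N^{1/(\nu+1)}$ and put $\delta^2=n^{-1}+N^{-\nu/(\nu+1)}$. Then

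$$(T/N)^{1/2}\le C\delta,\qquad N^{-1/2}T^{-(\nu-1)/2}\le C\delta^2 .$$

Apply Lemma 5.3 with $S=T_l$, $h=h_l$ and $\eta=\sigma^{-1}(Y-\gamma(r))w(r)\chi(2^lr)$. Sum over $l$, using (9), (10) and Lemma 5.2. We get, simultaneously for all $\gamma_1\in\mathcal C_p$,

$$|(P_n-P)(w^2(Y-\gamma)f)|\le\sigma\,\Xi\,(\delta\|f\|+\delta^2\bar M). \tag{12}$$

Here $\Xi=C\sum_l2^{-l/(2\nu)}\Xi_l$, so $E\Xi^2\le C$ by Minkowski's inequality.

The coefficients of $h_l^2$ are the convolution of those of $h_l$ with themselves. Young's inequality, the bound $\langle k+k'\rangle^\beta\le C(\langle k\rangle^\beta+\langle k'\rangle^\beta)$ and the first claim of Lemma 5.2 give

$$\|h_l^2\|_2\le C\bar M\|h_l\|_2,\qquad |h_l^2|_S\le C\bar M|h_l|_S .$$

The same argument with $\eta=1$ and $h=h_l^2$ therefore yields

$$|(P_n-P)(w^2f^2)|\le\bar M\,\Xi'\,(\delta\|f\|+\delta^2\bar M), \tag{13}$$

where $E\Xi'^2\le C$ and $\Xi'$ depends only on the sites.

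#### 5.1.3. Order of the fitted mass

Let $\psi=1_{[1/4,1]}-1_{[0,1/4)}$, so that $\mathcal E=\{P_n\psi(r)>0\}$. By (6), $P\psi(r)\ge A_df_1(0)/(8d)$. The variance formula for U-statistics gives $\operatorname{Var}P_n\psi(r)\le C(n^{-1}+N^{-1})$. Chebyshev's inequality then shows that

$$\Pr(\mathcal E^c)\le C\delta^2 . \tag{14}$$

Projection on a convex cone does not increase the norm, so $P_n(w^2\hat\gamma_0^2)\le P_n(w^2(Y-\tau)^2)$. On $\mathcal E$, the pairs with $r_{ij}\ge1/4$ carry at least half of $P_nw^2$. For those pairs $\hat\gamma_0(r_{ij})\ge cM(\hat\gamma_0)$, by (5). Hence, on $\mathcal E$,

$$M(\hat\gamma_0)^2\le C\,\frac{P_n(w^2(Y-\tau)^2)}{P_nw^2}.$$

Since $\gamma\ge\tau$, we have $E[(Y-\tau)^2\mid s_1,s_2]\le\sigma^2$ for $r\le2$. Off $\mathcal E$ the mass is zero. With $\gamma_1=\hat\gamma_0$ we conclude that

$$E[\bar M^2\mid s_1,\dots,s_n]\le C\sigma^2 . \tag{15}$$

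#### 5.1.4. Conclusion

Take $f=\hat\gamma-\gamma$. On $\mathcal E$, the optimality condition for (7) gives

$$P_n(w^2f^2)\le P_n(w^2(Y-\gamma)f).$$

We also have $P(w^2f^2)=\|f\|^2$ and

$$P(w^2(Y-\gamma)f)=\int w^2(\gamma^\circ-\gamma)fq\,ds\le\|\gamma^\circ-\gamma\|\,\|f\| .$$

Put $\Lambda=\sigma\Xi+\bar M\Xi'$. By (12) and (13),

$$\|f\|^2\le(\|\gamma^\circ-\gamma\|+\delta\Lambda)\|f\|+\delta^2\Lambda\bar M,$$

and therefore

$$\|f\|\le\|\gamma^\circ-\gamma\|+\delta\Lambda+\delta(\Lambda\bar M)^{1/2}.$$

Because $\Xi'$ depends only on the sites, (15) gives $E\Lambda^2\le C\sigma^2$. Off $\mathcal E$ we have $\|f\|=\|\gamma_0\|\le C\sigma$. The first assertion now follows from (14), (15) and Minkowski's inequality.

For the second assertion, note that $\sup|h|\le\sum_k|c_k(h)|\le\sqrt2\,|h|_S$ for every $S$. Only finitely many $l$ contribute to (9) on $[b,1]$. Lemma 5.2 and (15) thus give, for every $T\ge2$,

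$$E\sup_{[b,1]}f^2\le C_b\{T\operatorname{MISE}[\hat\gamma]+\sigma^2T^{1-\nu}\}.$$

By (5) and (15), $\operatorname{MISE}[\hat\gamma]\le C\sigma^2$. We may therefore choose $T\ge2$ of the order of $(\sigma^2/\operatorname{MISE}[\hat\gamma])^{1/\nu}$. $\square$

### 5.2. Proof of Corollary 3.2

By the definition of $\gamma^\circ$,

$$\gamma^\circ(s)-\gamma(s)=\frac{s^{d-1}}{q(s)}\iint f_0(x)f_0\Big(x+\frac{s\theta}\lambda\Big)\Big\{\tfrac12\big(X(\lambda x+s\theta)-X(\lambda x)\big)^2-\gamma_X(s)\Big\}\,dx\,d\theta . \tag{16}$$

Under (H4), $\lambda^d\operatorname{Var}\gamma^\circ(s)$ therefore equals

$$\frac{s^{2d-2}}{4q(s)^2}\iiint G_{s\theta,s\theta'}(0,z)\int f_0(x)f_0\Big(x+\frac{s\theta}\lambda\Big)f_0\Big(x+\frac z\lambda\Big)f_0\Big(x+\frac{z+s\theta'}\lambda\Big)dx\ dz\,d\theta\,d\theta' .$$

The inner integral is bounded, and it tends to $\int f_0^4$ by continuity of translations in $L^1$. Dominated convergence gives $\lambda^dV\to\bar V$.

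In case (i), $n^{-1}\asymp h\lambda^{-d}$ and $N\asymp\lambda^dh^{-2}\to\infty$. Hence

$$N^{-2/3}\asymp(\lambda^{-d})^{2/3}(h^4)^{1/3}\le\lambda^{-d}+h^4 .$$

Now $\nu/(\nu+1)\ge2/3$, with strict inequality if $\nu>2$, so Theorem 3.1 gives (i). In case (ii), $N^{-\nu/(\nu+1)}\asymp\lambda^{-d}\ge c/n$. $\square$

### 5.3. Proof of Theorem 3.4

For Gaussian $X$ we have $G_{u,u}(x,x+z)=2K_u(z)^2$, where

$$K_u(z)=\gamma_X(\|z+u\|)+\gamma_X(\|z-u\|)-2\gamma_X(\|z\|).$$

Apply the Cauchy–Schwarz inequality in $\theta$ to (16). With (6) and the boundedness of $f_0$, this gives

$$V\le C\sup_{\|u\|\le2}\lambda^{-d}\int_{\|z\|\le2\lambda}K_u(z)^2\,dz . \tag{17}$$

By (4), $K_u(z)=2a\|u\|^2+\int_{(0,\infty)}K_{u,t}(z)F(dt)$, where

$$K_{u,t}(z)=2g_p(t\|z\|)-g_p(t\|z+u\|)-g_p(t\|z-u\|).$$

By (3), the function $x\mapsto g_p(\|x\|)$ and its second derivatives are $O((1+\|x\|)^{-\beta})$. For $t\le1$, Taylor's formula then gives $|K_{u,t}(z)|\le Ct^2(1+t\|z\|)^{-\beta}$. For $t>1$ we bound the three terms separately, enlarging the ball of integration to radius $4\lambda$. In both cases

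$$\lambda^{-d}\int_{\|z\|\le2\lambda}K_{u,t}^2\,dz\le C(t\wedge1)^4Q(\lambda t).$$

Minkowski's integral inequality completes the proof. $\square$

### 5.4. Proof of Theorem 3.6

#### 5.4.1. Upper bounds

On $\mathcal G(\alpha,\kappa)$ we have $M(\gamma_0)\le1$ and $E[Y_{12}^2\mid s_1,s_2]=3\gamma^2(r_{12})$. With Markov's inequality for the tail of $F$, this gives (H3) with $\sigma\le C$.

Since $Q$ decreases, Theorem 3.4 yields

$$V\le C\sup_{0<t\le1}t^{4-2\alpha}Q(\lambda t)=C\lambda^{2\alpha-4}\sup_{0<x\le\lambda}x^{4-2\alpha}Q(x).$$

By (8), on $[2,\infty)$ the function $x^{4-2\alpha}Q(x)$ is either bounded or comparable to an increasing function. Hence $V\le C\{\lambda^{2\alpha-4}+Q(\lambda)\}$. On $\mathcal S(\kappa)$, (17) gives $V\le C\lambda^{-d}$.

Finally, $n^{-1}=(\lambda^{-d}N^{-1})^{1/2}\le\lambda^{-d}+N^{-1}$ and $\lambda^{-d}\le CQ(\lambda)$. The upper bounds follow from Theorem 3.1.

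For the lower bounds it is enough to obtain each term separately. We use centred stationary Gaussian processes $X$ with covariances $R(s)=\int g_p(ts)F(dt)$, and write $\mathcal J(R)$ for $\mathcal J(F)$. Below, $c_0$ is a sufficiently small constant, and KL denotes the Kullback–Leibler divergence.

#### 5.4.2. The term $N^{-\nu/(\nu+1)}$

Let the errors have variance $\tau_0$, where $\tau_0=\tau$ if $\tau>0$ and $\tau_0=1/2$ otherwise. In the latter case $\kappa=0$, and the nugget effect adds $1/2$ to $\mathcal J$.

Write $(1-\cos x)^p=\sum_{|j|\le p}e_j\cos jx$ with $e_{-j}=e_j$. For an integer $T\ge p$ and $1\le l\le T$, put $t_l=4\pi(T+l)$ and

$$\psi_l(s)=e^{-s^2}\sum_je_j\,g_p((t_l+j)s),\qquad \psi_l^+(s)=e^{-s^2}\sum_j|e_j|\,g_p((t_l+j)s).$$

Both $\psi_l^+$ and $\psi_l^++\psi_l$ are covariances in $\mathbb R^p$, bounded by $Ce^{-s^2}$. The measure $F$ of $e^{-s^2}g_p(ts)$ is the law of $\|t\Theta+\sqrt2\,\xi\|$, with $\xi$ standard normal. Hence both covariances have $\mathcal J\le CT^\kappa$, with $\alpha=0$.

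The sum in $\psi_l$ is a multiple of a central difference of order $2p$ of $t\mapsto g_p(ts)$. So $\psi_l(0)=0$ and, by (3),

$$|\psi_l(s)|\le Ce^{-s^2}s^{2p}(1+Ts)^{-\beta}\le Ce^{-s^2}s^{2p-\beta}T^{-\beta}.$$

The matrix $\Delta_l=(\psi_l(r_{ij}))_{i,j}$ thus has zero diagonal, and its Frobenius norm satisfies

$$E\|\Delta_l\|_{\mathrm F}^2\le CN\int_0^\infty\psi_l^2\,s^{d-1}ds\le CNT^{-2\beta}. \tag{18}$$

On $[1/2,1]$, the last formula in (3) gives, uniformly in $l$,

$$\psi_l(s)=t_l^{-\beta}\,\Omega(s)\{\phi_l(s)+O(T^{-1})\}, \tag{19}$$

where $\phi_l(s)=\cos(t_ls-\pi\beta/2)$ and $\Omega(s)=c_pe^{-s^2}s^{-\beta}(1-\cos s)^p$. On this interval $\Omega$ is bounded away from zero, and the $\phi_l$ are orthogonal with squared norm $1/4$. Since $\|x\|_{\ell_1}\le T^{1/2}\|x\|_{\ell_2}$ on $\mathbb R^T$, the remainders in (19) can be absorbed when $T$ exceeds a constant $T_*$. Thus

$$\Big\|\sum_lx_l\psi_l\Big\|^2\ge cT^{-2\beta}\sum_lx_l^2 . \tag{20}$$

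For $\omega\in\{0,1\}^T$, let $R_\omega=\rho\sum_l(\psi_l^++\omega_l\psi_l)$ with $\rho=c_0T^{-1-\kappa}$. These processes belong to $\mathcal S(\kappa)$. By (20), the squared distance between two of their semivariograms is at least $c\rho^2T^{-2\beta}$ times the Hamming distance.

If two covariance matrices satisfy $\Sigma,\Sigma'\succeq\tau_0I$, the sum of the two divergences between the corresponding normal laws is

$$\tfrac12\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_{\mathrm F}^2\le\frac{\|\Sigma'-\Sigma\|_{\mathrm F}^2}{2\tau_0^2}.$$

By (18), the joint laws of sites and data at neighbouring vertices therefore satisfy

$$\mathrm{KL}\le C\rho^2NT^{-2\beta}=Cc_0^2NT^{-\nu-1}.$$

Take $T=\lceil T_*N^{1/(\nu+1)}\rceil$, so that $\mathrm{KL}\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by $cT\rho^2T^{-2\beta}\asymp T^{-\nu}\asymp N^{-\nu/(\nu+1)}$.

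#### 5.4.3. An information bound

Let $\varphi\ge0$ be the radial profile of a smooth positive definite function on $\mathbb R^p$, supported in the unit ball, with $\varphi(0)=1$. A normalized self-convolution of a bump function will do. Put $\varphi_\lambda(s)=\varphi(s/\lambda)$.

**Lemma 5.4.** *Let $R$ and $R_1$ be isotropic covariances on $\mathbb R^d$ with spectral densities $u\not\equiv0$ and $v$. Suppose that $\underline u(\omega)=\inf_{\|\omega'-\omega\|\le1/\lambda}u(\omega')$ is positive wherever $v>0$. At any distinct points $x_1,\dots,x_n$ of the ball of radius $\lambda$, the centred Gaussian laws with covariances $R\varphi_\lambda+R_1$ and $R\varphi_\lambda$ satisfy*

$$\mathrm{KL}\le C\lambda^d\int_{v>0}(v/\underline u)^2\,d\omega .$$

*The bound persists if a common covariance is added to both.*

*Proof.* Adding an independent process cannot increase KL, which gives the last sentence.

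The spectral density of $\varphi_\lambda$ on $\mathbb R^d$ is $k_\lambda=\lambda^dk(\lambda\,\cdot)$, where $k$ is a continuous probability density with $k(0)>0$. Put $\Phi=\sqrt u*k_\lambda$. Then $\Phi^2\ge c\,\underline u$. By Jensen's inequality, $\Phi^2\le u*k_\lambda$, which is the spectral density of $R\varphi_\lambda$. It therefore suffices to compare the spectral densities $\Phi^2+v$ and $\Phi^2$.

Let $\Sigma$ and $\Delta$ be the covariance matrices belonging to $\Phi^2$ and $v$. The first is nonsingular, since $\Phi>0$ on an open set. Choose vectors $y^1,\dots,y^n$ that are orthonormal for $\Sigma$ and diagonalize $\Delta$, with eigenvalues $\mu_j\ge0$. The functions

$$\Phi_j(\omega)=\Phi(\omega)\sum_iy_i^je^{\mathrm i\omega\cdot x_i}$$

are orthonormal in $L^2(\mathbb R^d)$, and $\mu_j=\int|\Phi_j|^2v/\Phi^2$.

The Fourier transform of $\Phi$ vanishes outside the ball of radius $\lambda$. Those of the $\Phi_j$ therefore vanish outside the ball of radius $2\lambda$, and Bessel's inequality gives $\sum_j|\Phi_j(\omega)|^2\le C\lambda^d$ for all $\omega$. By Jensen's inequality,

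$$\mathrm{KL}=\frac12\sum_j\{\mu_j-\log(1+\mu_j)\}\le\frac14\sum_j\mu_j^2\le\frac14\int\sum_j|\Phi_j|^2\frac{v^2}{\Phi^4}\le C\lambda^d\int\frac{v^2}{\underline u^2}.\qquad\square$$

The two semivariograms in the lemma differ by $\int(1-\cos s\omega_1)v\,d\omega$. For $s\le1$ this is at least $cs^2I(v)$, where

$$I(v)=\int_{\|\omega\|\le3}\|\omega\|^2v\,d\omega .$$

Suppose that both processes, observed with errors of variance $\tau$, lie in the class considered, and that the bound in Lemma 5.4 is at most $1$. The two-point method (Tsybakov, 2009, Theorem 2.2) then shows that the minimax risk is at least $cI(v)^2$.

#### 5.4.4. The terms depending on $\lambda$ alone

*The terms $\lambda^{-d}$ and $\lambda^{2\alpha-4}$.* For $L\in\{1,\lambda\}$, take

$$R(s)=c_0L^\alpha e^{-s^2/L^2},\qquad R_1(s)=c_0^2(L/\lambda)^{d/2}L^\alpha e^{-s^2/(2L^2)} .$$

The frequencies of $R\varphi_\lambda$ and $R_1$ are dominated by $L^{-1}$ times a fixed random variable with finite moments of all orders. The integrand of $\mathcal J$ is at most $t^\alpha+t^{\alpha+\kappa}$, so both have $\mathcal J\le Cc_0$. For $L=1$ the two processes lie in $\mathcal S(\kappa)$. Furthermore,

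$$\frac v{\underline u}\le Cc_0(L/\lambda)^{d/2}\exp\Big\{-\frac{L^2\|\omega\|^2}2+\frac{(L\|\omega\|+1)^2}4\Big\}.$$

Hence $\mathrm{KL}\le Cc_0^2$, while $I(v)\asymp(L/\lambda)^{d/2}L^{\alpha-2}$. The choice $L=\lambda$ gives the term $\lambda^{2\alpha-4}$. The choice $L=1$ gives $\lambda^{-d}$, which settles $\mathcal S(\kappa)$ and also gives $Q(\lambda)$ when $p\ge d+2$.

*The term $Q(\lambda)$ for $p=d$.* Take

$$u=c_0\lambda\,1\{1\le\|\omega\|\le1+3/\lambda\},\qquad v=c_0^2\lambda^{(3-d)/2}\,1\{1+1/\lambda\le\|\omega\|\le1+2/\lambda\}.$$

Both processes have $\mathcal J\le Cc_0$. On the support of $v$ we have $\underline u=c_0\lambda$, and that support has volume of order $1/\lambda$. So $\mathrm{KL}\le Cc_0^2$ and $I(v)^2\asymp\lambda^{1-d}$.

*The term $Q(\lambda)$ for $p=d+1$.* On $\mathbb R^d$, the covariance $g_{d+1}(t\,\cdot)$ has spectral density

$$c_d'\,t^{1-d}(t^2-\|\omega\|^2)_+^{-1/2}, \tag{21}$$

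understood to vanish for $\|\omega\|\ge t$. Take $R=c_0g_{d+1}$ and write $y=1-\|\omega\|^2$. Fix a smooth nonzero $H_0\ge0$ supported in $[1,2]$, and put

$$H(y)=\sum_{l:\ 4\le2^l\le\lambda/4}2^lH_0(2^ly),\qquad v=\rho H(y),\qquad\rho=c_0^2(\lambda^d\log\lambda)^{-1/2}.$$

The function $H$ is supported in $[4/\lambda,1/2]$, with $H(y)\le C/y$ and $\int H\asymp\log\lambda$. Moving $\omega$ by at most $1/\lambda$ changes $y$ by at most $3/\lambda$. Hence $\underline u\ge cc_0y^{-1/2}$ on the support of $v$. It follows that

$$\mathrm{KL}\le C\lambda^d\rho^2c_0^{-2}\int_{4/\lambda}^{1/2}\frac{dy}y\le Cc_0^2,\qquad I(v)^2\asymp\lambda^{-d}\log\lambda .$$

The covariance $R_1$ with density $v$ need not be valid in $\mathbb R^{d+1}$. We therefore write it as a difference of two small covariances that are valid there. By Abel's formula,

$$H_0(y)=\int_0^y(y-z)^{-1/2}m_0(z)\,dz,\qquad m_0(z)=\frac1\pi\int_0^z(z-x)^{-1/2}H_0'(x)\,dx .$$

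The function $m_0$ is bounded. It is $O(z^{-3/2})$ at infinity because $\int H_0'=0$, so it is integrable. By scaling,

$$H(y)=\int_0^y(y-z)^{-1/2}m(z)\,dz,\qquad m(z)=\sum_l2^{3l/2}m_0(2^lz),\qquad\int|m|\le C\lambda^{1/2}.$$

Let $m_\pm$ be the positive and negative parts of $m$. By (21) with $t^2=1-z$, we have $R_1=R_+-R_-$, where

$$R_\pm(s)=\frac\rho{c_d'}\int_0^1(1-z)^{(d-1)/2}g_{d+1}\big(s\sqrt{1-z}\big)\,m_\pm(z)\,dz .$$

These are covariances in $\mathbb R^{d+1}$ with $\mathcal J(R_\pm)\le C\rho\lambda^{1/2}\le Cc_0^2$. So the processes with covariances $R\varphi_\lambda+R_-$ and $R\varphi_\lambda+R_+=R\varphi_\lambda+R_1+R_-$ both lie in $\mathcal G(\alpha,\kappa)$. Lemma 5.4 applies with the common covariance $R_-$, and the proof is complete. $\square$

### 5.5. Proof of Theorem 3.7

We keep the notation of Section 5.4.2. Let $\mathcal R$ be the maximal risk of $\tilde\gamma$ over $\mathcal S(\kappa)$, which we may assume finite.

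The class contains the pure nugget effect $\tau_0$. Under it, the variance of $\tilde\gamma(s)$ given the sites is $2\tau_0^2\|B(s)\|_{\mathrm F}^2$. Hence

$$E\int_{1/2}^1\|B(s)\|_{\mathrm F}^2\,ds\le C\mathcal R .$$

Define $\ell_l(f)=\int_{1/2}^1f\phi_l/\Omega\,ds$, acting entrywise on matrices. Bessel's inequality gives $\sum_l\ell_l(f)^2\le C\int_{1/2}^1f^2$. So there is an index $l\le T$ with

$$E\|\ell_l(B)\|_{\mathrm F}^2\le C\mathcal R/T .$$

By (19), $\ell_l(\psi_l)\ge cT^{-\beta}$ once $T_*$ is large enough and $T\ge T_*$.

For this $l$, consider the covariances $\rho\psi_l^+$ and $\rho(\psi_l^++\psi_l)$, now with $\rho=c_0T^{-\kappa}$. Both processes belong to $\mathcal S(\kappa)$. Passing from the first to the second changes $\gamma$ by $-\rho\psi_l$, and it changes $E\tilde\gamma(s)$ by $\rho E\operatorname{tr}(B(s)\Delta_l)$. Each of the two biases has norm at most $\mathcal R^{1/2}$. Apply $\ell_l$ to their difference, and use the Cauchy–Schwarz inequality and (18):

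$$c\rho T^{-\beta}\le C\mathcal R^{1/2}+\rho\,\big|E\operatorname{tr}(\ell_l(B)\Delta_l)\big|\le C\mathcal R^{1/2}\{1+\rho T^{-\beta}(N/T)^{1/2}\}.$$

Here $\rho T^{-\beta}=c_0T^{-(\nu-1)/2}$. With $T=\lceil T_*N^{1/\nu}\rceil$ the last factor is bounded. Therefore $\mathcal R\ge cT^{1-\nu}\asymp N^{-(\nu-1)/\nu}$. $\square$
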